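# VISCOSITY SOLUTIONS WITH TWO FOLLOWERS: A UNIVERSALITY THEOREM THAT SURVIVES NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Viscosity solutions of a bilevel problem with Nash equilibrium constraints are limits of solutions of problems regularized by strict ε-equilibria. We show that generic or noisy data do not make this limit tractable. The setting is that of finite games in mixed strategies, with two followers and a leader who gives a constant positive weight to the worst equilibrium. Any system of strict inequalities in positive variables, given by integer polynomials vanishing at the origin, can be encoded near the origin by such a game. The encoding can be made to survive every payoff perturbation of inverse linear size or, with high probability, independent centered noise bounded by a small constant. Consequently, approximating the value of a noisy game is hard for the existential theory of the reals, and a doubly exponentially small ε can be necessary. Moreover, every rational number in $(0,1/3]$ is the exact convergence exponent on a nonempty open set of games. With one follower the error is always $O(\sqrt\varepsilon)$.

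Keywords and phrases: bilevel problem, Nash equilibrium, viscosity solution, genericity, smoothed analysis.

## 1. Introduction

Let a leader and $k\ge1$ followers have finitely many actions each. Let $T'$ be the simplex of mixed strategies of the leader, and let $\boldsymbol x$ denote a mixed profile of the followers. The cost $L(t,\boldsymbol x)$ of the leader and the costs $f_i(t,\boldsymbol x)$ of the followers are multilinear. We call these data a *game*. The *distance* between two games with the same actions is the largest difference between corresponding entries of their tables.

The *regret* of a profile is
$$\sum_{i=1}^k\Big(f_i(t,\boldsymbol x)-\min_{x_i'}f_i(t,x_i',\boldsymbol x_{-i})\Big).$$
The Nash equilibria $\mathcal N(t)$ have regret zero. The strict ε-equilibria $\widetilde{\mathcal N}^\varepsilon(t)$ of Morgan and Raucci [13] have regret less than ε. For a constant $\eta\in[0,1)$, fixed throughout, put
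$$C(t)=\eta\min_{\mathcal N(t)}L(t,\cdot)+(1-\eta)\max_{\mathcal N(t)}L(t,\cdot),$$
$$C^\varepsilon(t)=\eta\min_{\mathcal N(t)}L(t,\cdot)+(1-\eta)\sup_{\widetilde{\mathcal N}^\varepsilon(t)}L(t,\cdot),$$
and consider the problems

$$(P)\quad\text{minimize } C \text{ over } T',\qquad\qquad (P^\varepsilon)\quad\text{minimize } C^\varepsilon \text{ over } T',$$

with values $v$ and $v^\varepsilon$. The case $\eta=0$ is the pessimistic bilevel problem.

Problem $(P)$ may have no solution. Lignola and Morgan [10] proved, in a much wider setting, that $(P^\varepsilon)$ has a solution $t_\varepsilon$ and that $v^\varepsilon\to v$. They called the limit points of $t_\varepsilon$ *viscosity solutions*. To use this concept one must know how small ε has to be. In their Example 3.1 the error $v^\varepsilon-v$ is $2\sqrt\varepsilon$, but no general estimate is given.

There are reasons to expect good behavior for typical data. With one follower, the optimistic and pessimistic values agree generically [16], and for pure approximate responses the error is linear under a nondegeneracy assumption [8]. Generic finite games have finitely many equilibria [9], so the universality theorem of Datta [6], which realizes algebraic sets of any dimension, rests on special payoffs. The hardness results for several followers in [1, 5] and the universality of polynomial bilevel programs in [3] are also worst-case statements. Finally, for several problems complete for the existential theory of the reals, $\exists\mathbb R$, suitable random perturbations reduce the required precision from exponentially to logarithmically many bits [7].

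We prove that this expectation fails with two followers:

- Every system of strict inequalities in positive variables, given by integer polynomials vanishing at the origin, is encoded near the origin by a whole ball of games. For a system of size $n$, the players have $O(n)$ actions, the payoffs are bounded, and the radius is of order $1/n$. With $O(n^4)$ actions for the leader, the encoding survives, with high probability, independent centered noise bounded by a constant that does not depend on $n$ (Theorem 4.1).
- Under either kind of perturbation, approximating $v$ within $1/3$ is $\exists\mathbb R$-hard (Corollary 4.1).
- Under either kind of perturbation, $v^\varepsilon-v$ can exceed $1$ until ε is of order $2^{-2^n}$ (Corollary 4.2). A doubly exponentially small ε always suffices for rational data (Proposition 4.1).
- For every rational $\alpha\in(0,1/3]$ there is a nonempty open set of games with a unique viscosity solution $\tilde t$, on which both $v^\varepsilon-v$ and $|t_\varepsilon-\tilde t|$ have exact order $\varepsilon^\alpha$ (Corollary 4.3).

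The mechanism is the following. The actions of the first follower are read as points of the plane, whose coordinates are two of his *perturbed* payoffs. A costly equilibrium exists unless these points have prescribed orientations. By mixing, the leader can move the points and cancel the noise, and the threat of the costly equilibrium forces her to do so with great precision.

## 2. Preliminary Results

We write $|\cdot|$ for the maximum norm, and $a\asymp b$ when $a/b$ lies between two positive constants. We put $C^0=C$. For three points of the plane, $[p,p',p'']=\det(p'-p,p''-p)$.

**Lemma 2.1** [10]. *In every game, $(P^\varepsilon)$ has a solution for each $\varepsilon>0$, and $v^\varepsilon\to v$ as $\varepsilon\to0$.*

**Lemma 2.2** [12, 15], see also [11]. *Given signs $\sigma_{ijl}\in\{\pm1\}$, $1\le i<j<l\le n$, it is $\exists\mathbb R$-complete to decide whether there are points $p_1,\dots,p_n\in\mathbb R^2$ with $\sigma_{ijl}[p_i,p_j,p_l]>0$ for all $i<j<l$.*

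A *system* $\mathcal P$ is a list of polynomials $P_1,\dots,P_m$, computed from the variables $u_1,\dots,u_d$ by a sequence of subtractions and multiplications. All integer polynomials vanishing at the origin arise in this way. The *size* $n$ of $\mathcal P$ is $d+m$ plus the number of operations. Put
$$\pi(u)=\min\{u_1,\dots,u_d,P_1(u),\dots,P_m(u)\},\qquad S=\{u:\pi(u)>0\}.$$
A constant is *absolute* if it does not depend on $\mathcal P$.

We first translate $\mathcal P$ into orientation conditions. The tools are classical: von Staudt's constructions, and the replacement of a constructed point by four surrounding points, as in the proofs of Lemma 2.2. We need a version with absolute constants and with a two-coloring, so we give the details.

A *construction* is a sequence $q_1,q_2,\dots$ of points of the projective plane, of the following form:

- The first four points form the *frame*: $(0,0)$, $(1,1)$ and the points at infinity of the two axes.
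- The next $d$ points are the *inputs* $q_{4+r}=(u_r,1+u_r')$, where the $u_r'$ are auxiliary variables.
- Every later point is an intersection $q_\nu=(q_jq_l)\cap(q_{j'}q_{l'})$ of lines through earlier points.

The positions at $u=u'=0$ are called *nominal*. We require that, nominally, each line is spanned by two distinct points and the two lines of each step are distinct.

**Lemma 2.3.** *There is a fixed finite set $\Pi$ of rational points with the following property. From a system of size $n$ one can compute a construction of length $O(n)$ whose nominal positions lie in $\Pi$. For each of the quantities $u_r$, $u_r'$, $P_i(u)$, it contains an* output triple *$(q_j,q_l,q_\nu)$ of finite points, nominally distinct and collinear, whose determinant is that quantity up to sign. The index $\nu$ exceeds $j$ and $l$ and occurs in no other output triple, and $q_\nu$ is obtained by a step that does not use the index $j$.*

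**Proof.** Every rational point can be constructed from the frame. We first construct the finitely many constant points needed below, including two on each constant line. Vertical projection of the inputs to the horizontal axis gives the points $(u_r,0)$. Suppose that $(w,0)$ and $(w',0)$ are available, with $w=w'=0$ nominally.

Intersect the line through $(w',0)$ and $(0,1)$ with the line at infinity, and join the result to $(w,0)$. This line meets $Y=1$ at $(w-w',1)$, whose vertical projection is $(w-w',0)$.

The line of slope $-1$ through $(w',0)$ meets $X=-2$ at $(-2,2+w')$. The vertical line through $(w,0)$ meets $Y=1$ at $(w,1)$. The horizontal line through the first of these points meets the line joining $(0,0)$ to the second at $(2w+ww',2+w')$. Projecting, and subtracting $w$ twice, gives $(ww',0)$.

All these steps are nominally nondegenerate, and their nominal positions are the same each time they are used. For $w=u_r$ or $w=P_i(u)$, take the output triple $(w,0),(0,1),(0,2)$. For $u_r'$, take $q_{4+r},(1,1),(2,1)$. In each case the third point is a new copy, constructed at the end from the constant points. □

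Fix a rational projective transformation $\psi$ that takes $\Pi$ into the affine plane, in such a way that the difference of any two distinct points of $\psi(\Pi)$ has nonzero coordinates of the same sign. To obtain it, send to infinity a line that misses $\Pi$, and use as coordinates two nearby independent linear forms that are injective on the image of $\Pi$. From now on, nominal positions are taken after applying $\psi$.

To each index $\nu$ we attach a set $\mathcal R_\nu$ of red *marks* and a set $\mathcal B_\nu$ of blue marks. For $\nu\le4+d$, the set $\mathcal R_\nu$ has one element. Every other set has four elements, labeled by the pairs of signs $(\sigma,\sigma')$. A *configuration* $p$ assigns a point $p_i\in\mathbb R^2$ to each mark $i$. The nominal configuration $p^0$ puts all marks of index $\nu$ at the nominal position of $q_\nu$. We impose three kinds of conditions.

(A) For $\nu\le4+d$, choose frame points $q_j,q_l$ not nominally collinear with $q_\nu$. For $i_1\in\mathcal R_\nu$ and $i_3\in\mathcal B_\nu$ with label $(\sigma,\sigma')$, require $\sigma[p_{i_1},p_{i_2},p_{i_3}]>0$ for $i_2\in\mathcal R_j$, and $\sigma'[p_{i_1},p_{i_2},p_{i_3}]>0$ for $i_2\in\mathcal R_l$.

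(B) For $q_\nu=(q_jq_l)\cap(q_{j'}q_{l'})$ and $i_3\in\mathcal R_\nu\cup\mathcal B_\nu$ with label $(\sigma,\sigma')$, require $\sigma[p_{i_1},p_{i_2},p_{i_3}]>0$ for all $(i_1,i_2)\in\mathcal R_j\times\mathcal B_l$, and $\sigma'[p_{i_1},p_{i_2},p_{i_3}]>0$ for all $(i_1,i_2)\in\mathcal R_{j'}\times\mathcal B_{l'}$.

(C) For an output triple $(q_j,q_l,q_\nu)$, require $\sigma[p_{i_1},p_{i_2},p_{i_3}]>0$ on $\mathcal R_j\times\mathcal B_l\times\mathcal R_\nu$. Here $\sigma$ is chosen so that, near $u=u'=0$, $\sigma[\psi q_j,\psi q_l,\psi q_\nu]$ is a positive multiple of the output quantity.

We write these $O(n)$ conditions as $\Delta_\tau(p)>0$ and put $\delta(p)=\min_\tau\Delta_\tau(p)$. They have the following properties:

$(a_1)$ the three marks of a condition are nominally collinear, and $p^0_{i_1}\ne p^0_{i_2}$;

$(a_2)$ both colors occur in each condition;

$(a_3)$ distinct conditions involve distinct sets of marks.

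To check $(a_3)$, note that the conditions of type (A) are exactly those using only indices $\nu\le4+d$, and they are clearly distinct. In the other conditions, $i_3$ is the unique mark of largest index. The colors then identify $i_1$ and $i_2$, and the last assertion of Lemma 2.3 separates (B) from (C).

For $p$ near $p^0$, let $\varphi_p$ be the projective transformation that takes the four red frame marks to the original frame. Define $u(p)$ and $u'(p)$ by requiring that $\varphi_p$ take the $r$-th red input mark to $(u_r(p),1+u'_r(p))$. These are rational functions of $p$.

**Proposition 2.1.** *There are absolute constants $\rho_1,K_1>0$ such that $|u(p)|\le1/2$ whenever $|p-p^0|\le\rho_1$, and:*

(i) *if $|p-p^0|\le\rho_1$ and $\delta(p)>0$, then $\pi(u(p))\ge\delta(p)/K_1$;*

(ii) *there is $c>0$, depending on $\mathcal P$, such that every $u\in S$ near $0$ equals $u(p)$ for a configuration with nominal red frame marks, $|p-p^0|\le|u|/c$ and $\delta(p)\ge c\,\pi(u)$.*

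**Proof.** Each step of the construction involves boundedly many points of $\Pi$. Hence one $\rho_1$ keeps all steps uniformly nondegenerate and gives $|u(p)|\le1/2$.

(i) Run the construction starting from the red frame and input marks, and call its points $q_\nu$ again. We claim that $q_\nu$ is well defined and lies in the convex hull of the marks of $\mathcal R_\nu$, and also in that of $\mathcal B_\nu$.

Assume this for the earlier indices. The earlier points are then within $\rho_1$ of their nominal positions, so the next step is nondegenerate. The determinant is affine in each argument, so the inequalities (B) remain true when $p_{i_1},p_{i_2}$ are replaced by the corresponding constructed points. Thus the four marks of either color lie in the four open quadrants formed by the two lines through $q_\nu$, and their convex hull contains $q_\nu$. For $\nu\le4+d$, the same argument applies with (A).

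Now (C) gives $\sigma[q_j,q_l,q_\nu]\ge\delta(p)$ for each output triple. The map $\varphi_p$ carries our construction to that of Lemma 2.3 with parameters $u(p),u'(p)$. A projective map with matrix $\Phi$ and denominator $D$ multiplies $[q,q',q'']$ by
$$\frac{\det\Phi}{D(q)D(q')D(q'')}. \tag{1}$$
Here this factor is close to one of finitely many nonzero numbers. Hence every output quantity is at least $\delta(p)/K_1$.

(ii) Let $q_\nu$ be the image under $\psi$ of the construction with $u'=u$. It depends smoothly on $u$ near $0$. Put the red frame and input marks at the corresponding points $q_\nu$. Put every other mark, of index $\nu$ and label $(\sigma,\sigma')$, where the determinants defining the two lines through $q_\nu$ take the values $\sigma\theta Q^\nu$ and $\sigma'\theta Q^\nu$. Its distance from $q_\nu$ is $O(\theta Q^\nu)$.

Replacing earlier constructed points by their marks changes these determinants by $O(\theta Q^{\nu-1})$. For a large absolute $Q$, conditions (A) and (B) therefore hold with margin $\theta$. Take $\theta=c'\pi(u)$, with $c'$ small in terms of $\mathcal P$. Then (C) holds with margin at least a constant times $\pi(u)$. The bound on $|p-p^0|$ follows from $\pi(u)\le|u|$. □

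## 3. The Game of the Followers

We use payoff matrices $A,B$, so that $f_1=-x^{T}Ay$ and $f_2=-x^TBy$. The *gap* of a row or column at $(x,y)$ is the best payoff available to its owner minus the payoff of that action. The regret is the sum of all gaps, weighted by $x$ and $y$. Hence, at a profile of regret at most ε, the actions with gap at least $\gamma$ have total weight at most $\varepsilon/\gamma$.

The rows are the marks and two further rows $0,\star$. The columns are:

- two *coordinate columns* $m_+,m_-$;
- five *private columns* $b,c_+,c_-,c'_+,c'_-$ for each condition $\tau$;
- two further columns $0,\star$.

We call $b$ the *alarm* of $\tau$, and write $W(y)$ for the total weight of all alarms. Their role resembles that of the added points in a Lawrence extension, which turns the orientations of a configuration into the face structure of a polytope (see [14]).

**The matrix $A^0$.** A matrix $A$ determines the configuration $p_i=(A_{im_+},A_{im_-})$. For $A^0$ this configuration is $p^0$, and the coordinate columns vanish in rows $0,\star$. Columns $0$ and $\star$ are the indicator vectors of rows $0$ and $\star$.

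Fix a condition $\tau$ with rows $i_1,i_2,i_3$. Exchange $i_1$ and $i_2$, and reverse $\sigma$, if necessary, so that both coordinates of $p^0_{i_2}-p^0_{i_1}$ are positive. Write $p^0_{i_3}-p^0_{i_1}=r(p^0_{i_2}-p^0_{i_1})$. In the rows $(i_1,i_2,i_3)$, the private columns of $\tau$ are
$$b=(0,-1,-r),\qquad c_\pm=(0,-1,-r-1),\qquad c'_\pm=(0,-1,-r+1).$$
In every other row they equal $-\Lambda$, where $\Lambda$ is chosen below.

For a vector $z$ indexed by the rows, put
$$h(z)=z_{i_2}-z_{i_1},\qquad g(z)=z_{i_3}-z_{i_1}-r\,h(z),\qquad s(z)=g(z)/h(z).$$
We apply these functions to the columns of a matrix $A$ near $A^0$. Name the two coordinate columns $a,a'$, in an order depending on $\tau$, so that
$$\Delta_\tau(p)=h(a)h(a')\big(s(a')-s(a)\big). \tag{2}$$
At $A^0$, the form $h$ is positive on $a,a'$ and negative on the private columns. The *slope* $s$ is $0$ on $a,a',b$, it is $1$ on $c_\pm$, and it is $-1$ on $c'_\pm$. Define
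$$\mu(A)=\min_\tau\ \min\{s(b)-s(a),\ s(a')-s(b)\}.$$

**The matrix $B^0$.** We specify the payoff $\beta$ of each column as an affine function of $x$:
$$\beta_{m_\pm}=\pm10\big(x(\text{red})-x(\text{blue})\big),\qquad \beta_0=2x_0-1,\qquad\beta_\star=2x_\star-1.$$
For a condition $\tau$, let $\xi=\beta_{a'}=-\beta_a$. By $(a_2)$, exactly two rows of $\tau$ have the same color. Let $\zeta$ be ten times the difference of their weights, and let $w$ be the total weight of the rows outside $\tau$. Put
$$\beta_b=1-\Lambda w,\qquad\beta_{c_\pm}=-1-\xi\pm\zeta-\Lambda w,\qquad\beta_{c'_\pm}=-1+\xi\pm\zeta-\Lambda w.$$

**Proposition 3.1.** *There are absolute positive constants $\Lambda,\rho_0,\kappa,K_2$ such that, for all $(A,B)$ within $\rho_0$ of $(A^0,B^0)$ and all $\varepsilon\ge0$:*

(i) *if $\mu(A)\le\varepsilon/K_2$, some profile has regret at most $\varepsilon/2$ and $W(y)\ge\kappa$;*

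(ii) *if $\mu(A)>K_2\varepsilon$, every profile with regret at most ε has $W(y)\le10\varepsilon$.*

**Proof.** Since $\Pi$ is finite, there are absolute constants $0<h_0\le1\le H$ such that the following holds for small $\rho_0$. On the seven columns $a,a',b,c_\pm,c'_\pm$ of any condition, $h$ keeps its sign, $h_0\le|h|\le H$, and the slopes are within $1/10$ of their values at $A^0$. Moreover $|r|\le H$, and all entries of $A$ other than those near $-\Lambda$ lie in $[-H,H]$.

Put $\kappa=h_0/(3H)$, and choose an integer $\Lambda\ge300$ with
$$H-\kappa(\Lambda-1)\le-H-2. \tag{3}$$
We then take $\rho_0\le\min\{\rho_1,1/100\}$ small and $K_2$ large. The constants in $O(\cdot)$ below are absolute and do not depend on $K_2$.

(i) Suppose that $s(b)-s(a)\le\varepsilon/K_2$ for some $\tau$. The case of $s(a')-s(b)$ is symmetric, using $a',c'_+$ and $\xi=1$.

Take $x$ supported on the rows of $\tau$, with $\xi=-1$ and $\zeta=1$. Its three weights exceed $1/6$. We have $\beta_a=\beta_b=\beta_{c_+}=1$, and all other columns have $\beta\le-1$. For the private columns of other conditions this follows from $(a_3)$, which gives them $w>1/6$.

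The equations $\beta_a=\beta_b=\beta_{c_+}$ are nonsingular on this face of the simplex. Therefore, after moving $x$ by $O(\rho_0)$ within the face, $a,b,c_+$ are exactly the best responses for the matrix $B$.

Put
$$\theta=\max\Big\{0,\ \frac{s(a)-s(b)}{s(c_+)-s(b)}\Big\}\le\frac14,$$
and let $y$ give the columns $a,b,c_+$ the weights
$$\frac{\omega}{h(a)},\qquad\frac{\omega(1-\theta)}{|h(b)|},\qquad\frac{\omega\theta}{|h(c_+)|},$$
where $\omega\in[h_0/2,H/2]$ is the normalizing factor. Then $y_b\ge\kappa$, $h(Ay)=0$ and
$$|g(Ay)|=\omega\max\{0,\ s(b)-s(a)\}\le H\varepsilon/K_2\le\varepsilon/2.$$
So the payoffs of the three rows of $\tau$ differ by at most $\varepsilon/2$. They are at least $-H$, while by (3) every other row receives at most $-H-2$. The regret is thus at most $\varepsilon/2$.

(ii) Since $\mu\le1/5$, we have $\varepsilon<1/K_2$, so ε is as small as we need. Let $(x,y)$ have regret at most ε. It suffices to show that every alarm has gap at least $1/10$. Suppose that the alarm $b$ of $\tau$ has a smaller gap.

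*Step 1: locating $x$.* The values $\beta$ differ from the true payoffs by at most $1/100$, so no column has $\beta>\beta_b+1/8$. Comparison with the other six columns of $\tau$ gives
$$|\xi|+\Lambda w\le9/8,\qquad|\xi|+|\zeta|\le17/8.$$
Within $\tau$, each color therefore has weight at least $(1-9/80)/2-w$, and the two rows of the same color differ in weight by at most $17/80$. As $w\le9/(8\Lambda)$, each row of $\tau$ has weight at least $1/10$.

By $(a_3)$, the private columns of all other conditions have $\beta\le19-\Lambda/10\le-1$. Also $\beta_0,\beta_\star\le2w-1$, while $\max\{\beta_a,\beta_{a'}\}\ge0$. So all columns other than the seven of $\tau$ have gap at least $1/2$, and their total weight is at most $2\varepsilon$. The three rows of $\tau$ have gap at most $10\varepsilon$, whence
$$h(Ay)=O(\varepsilon),\qquad g(Ay)=O(\varepsilon). \tag{4}$$

*Step 2: bounding $w$.* Let $\omega$ be the total weight of the five private columns of $\tau$. Then
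$$h(Ay)\ge h_0(1-\omega)-H\omega-O(\varepsilon),$$
so (4) gives $\omega\ge\kappa$. By (3), each row outside $\tau$ receives at most $-H-2$, while the rows of $\tau$ receive at least $-H-O(\varepsilon)$. Hence $w\le\varepsilon$, and $\beta_b\ge0.99$.

*Step 3: separation.* Define a set $J$ of columns and a linear form $F$ as follows.

- If $\xi\le-1/2$, let $J=\{a,b,c_\pm\}$ and $F=g-\frac12(s(a)+s(b))\,h$.
- If $\xi\ge1/2$, let $J=\{a',b,c'_\pm\}$ and $F=\frac12(s(a')+s(b))\,h-g$.
- If $|\xi|<1/2$, let $J=\{b,c_\pm,c'_\pm\}$ and $F=h$.

Since $\beta_b\ge0.99$ and $\beta_{c'_\pm}-\beta_{c_\pm}=2\xi$, every column outside $J$ has gap at least $1/4$. These columns have total weight at most $4\varepsilon$.

On every column of $J$ we have $F\le-h_0\mu/2$. In the first case, $F=h\cdot(s-s_*)$ with $s_*=\frac12(s(a)+s(b))$. Column $a$ has $h>0$ and $s\le s_*-\mu/2$, while $b,c_\pm$ have $h<0$ and $s\ge s_*+\mu/2$. The second case is symmetric, and in the third $F\le-h_0$.

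It follows that $F(Ay)\le-h_0\mu/2+O(\varepsilon)$. By (4), $\mu=O(\varepsilon)$. This contradicts $\mu>K_2\varepsilon$ when $K_2$ is large. □

We now define the cost matrix $L^0$ of the leader by
$$x^TL^0y=x_0y_0-x_\star y_\star+M\,W(y),$$
where the integer $M$ satisfies $(1-\eta)(M\kappa-2)\ge5$.

**Proposition 3.2.** *After decreasing the absolute constant $\rho_0$, there is $K_3$, depending only on η, with the following property. Suppose that the matrices $(A,B,L)$ induced by a strategy $t$ are within $\rho_0$ of $(A^0,B^0,L^0)$. Put*
$$\lambda(t)=\eta L_{\star\star}+(1-\eta)L_{00}<2.$$
*Then, for every $\varepsilon\ge0$, we have $C^\varepsilon(t)\ge\lambda(t)$, and:*

(i) *if $\mu(A)\le\varepsilon/K_3$, then $C^\varepsilon(t)\ge3$;*

(ii) *if $\mu(A)>K_3\varepsilon$, then $C^\varepsilon(t)\le\lambda(t)+K_3\varepsilon$.*

**Proof.** At the pure profiles $(0,0)$ and $(\star,\star)$ of $(A^0,B^0)$, every other action has gap at least $1$. Both profiles therefore remain equilibria. Since $L_{\star\star}$ is the smallest entry of $L$, it is the optimistic term of $C^\varepsilon(t)$. This gives $C^\varepsilon(t)\ge\lambda(t)$.

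Take $K_3\ge K_2$. The profile of Proposition 3.1(i) costs at least $M\kappa-2$, which proves (i).

For (ii), choose an absolute $\gamma>0$ such that, for small $\rho_0$, the inequalities $x_0,y_0>1-\gamma$ force every other action to have gap at least $1/2$. Take $\rho_0\le\gamma/2$, and let $(x,y)$ have regret at most ε. If $x_0y_0\le1-\gamma$, then by Proposition 3.1(ii) its cost is at most
$$1-\gamma+10M\varepsilon+\rho_0\le L_{00}+10M\varepsilon.$$
Otherwise $(1-x_0)+(1-y_0)\le2\varepsilon$, and the cost is at most $L_{00}+O(M\varepsilon)$. □

## 4. Perturbed Games and Viscosity Solutions

**Definition 4.1.** A game *encodes* the system $\mathcal P$, with constant $K$, if there is a rational map $u:T'\to[-1/2,1/2]^d$ such that:

- for all $t\in T'$ and $\varepsilon\ge0$, the inequality $C^\varepsilon(t)<3$ implies $\pi(u(t))>\varepsilon/K$;
- every point of $S$ sufficiently near $0$ equals $u(t)$ for some $t$ with $C(t)<2$.

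Thus every strategy of cost below $3$ yields a solution of the system, and every small solution comes from a strategy of cost below $2$.

**Theorem 4.1.** *There are constants $\rho,K>0$, depending only on η, such that from any system $\mathcal P$ of size $n$ one can compute in polynomial time two games $\Gamma,\Gamma^*$, with two followers and rational entries in $[-K,K]$, having the following properties.*

(i) *In $\Gamma$ each player has at most $Kn$ actions. Every game within distance $\rho/(Kn)$ of $\Gamma$ encodes $\mathcal P$ with constant $K$.*

(ii) *In $\Gamma^*$ each player has at most $Kn^4$ actions. Add to all its entries independent random variables with mean zero and values in $[-\rho,\rho]$. With probability at least $1-e^{-n}$, the resulting game encodes $\mathcal P$ with constant $K$.*

**Proof.** Call an entry of $A$ *relevant* if it is a coordinate of a mark, or one of the three entries of an alarm in the rows of its condition. There are $N$ relevant entries, with $n\le N=O(n)$, and they determine $p$ and $\mu$.

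Fix a positive rational $\rho\le\rho_0/2$. In $\Gamma$ the leader has $2N$ actions. Each induces the matrices $(A^0,B^0,L^0)$, except that one relevant entry is increased or decreased by $\rho$. The game $\Gamma^*$ has $40N^3$ copies of each of these actions.

In any game within $\rho$ of $\Gamma$ or $\Gamma^*$, every strategy $t$ induces matrices within $\rho_0$ of $(A^0,B^0,L^0)$. Let $p(t)$ be the configuration of $A(t)$, and put $u(t)=u(p(t))$. If $C^\varepsilon(t)<3$, then $\mu(A(t))>\varepsilon/K_3$ by Proposition 3.2. Formula (2) and Proposition 2.1(i) give
$$\pi(u(t))\ge\frac{\delta(p(t))}{K_1}\ge\frac{2h_0^2}{K_1}\,\mu(A(t)). \tag{5}$$
This proves the first property in Definition 4.1.

For the second, let $V\subset\mathbb R^N$ be the convex set formed by the relevant entries of $A(t)-A^0$, $t\in T'$. Suppose that
$$V \text{ contains a point within } \rho/(2N) \text{ of each of } \pm\rho e_1,\dots,\pm\rho e_N, \tag{6}$$
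where the $e_j$ are the unit vectors. Then the support function of $V$ in any direction $z$ is at least
$$\rho|z|-\frac{\rho}{2N}\|z\|_1\ge\frac{\rho}{2N}\|z\|_1,$$
so $V$ contains the cube of radius $\rho/(2N)$ about $0$.

Given $u\in S$ near $0$, take $p$ from Proposition 2.1(ii). Give each alarm the entries $(0,-1,-r-s_*)$, where $s_*=\frac12(s(a)+s(a'))$. Then $s(b)=s_*$, and $\mu>0$ by (2). As $u\to0$, these relevant entries tend to those of $A^0$, so they are induced by some strategy $t$. We have $u(t)=u$, and $C(t)=\lambda(t)<2$ by Proposition 3.2.

It remains to verify (6). In case (i), the pure strategies suffice once $Kn\ge2N$. In case (ii), use the uniform mixture of the copies of each action. By Hoeffding's inequality, a given average of $40N^3$ noise variables exceeds $\rho/(2N)$ in absolute value with probability at most $2e^{-5N}$. There are $2N^2$ such averages, and $4N^2e^{-5N}\le e^{-n}$. □

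**Corollary 4.1.** *For games with two followers, entries in $[-K,K]$ and at most $N$ actions per player, it is $\exists\mathbb R$-hard to distinguish between the following cases:*

- *every game within distance $\rho/(KN)$ has $v<2$;*
- *every game within distance $\rho/(KN)$ has $v\ge3$.*

*Moreover, fix a centered, efficiently samplable law on the rationals of $[-\rho,\rho]$. Approximating $v$ within $1/3$, after independent noise with this law has been added to all entries, is $\exists\mathbb R$-hard under randomized reductions.*

**Proof.** Apply Theorem 4.1 to the determinants of Lemma 2.2. In $\Gamma$ the leader has at least $n$ actions, so part (i) covers the stated radius. The inequalities are invariant under translations and positive dilations of the plane. If they are solvable, they therefore have solutions with arbitrarily small positive coordinates, and an encoding game has $v<2$. Otherwise $S$ is empty, and an encoding game has $v\ge3$. □

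**Corollary 4.2.** *Apply Theorem 4.1 to $P_1(u)=u^{2^n}$, a system of size $n+2$. The following statements hold for every game in* (i), *and with probability at least $1-e^{-n}$ for the game in* (ii).

- *We have $v<2$, but $v^\varepsilon\ge3$ for all $\varepsilon\ge K2^{-2^n}$.*
- *Suppose that the entries of the game are integer multiples of $1/q$, the coordinates of $t$ are integer multiples of $1/q'$, and $C(t)\le v+1$. Then $\log_2(qq')\ge2^{n-1}-O(1)$.*

**Proof.** The first statement follows from Definition 4.1, since $\pi(u)\le2^{-2^n}$ for $|u|\le1/2$.

For the second, $C(t)<3$ and (5) give $0<\mu(A(t))=O(2^{-2^n})$. On the other hand, $\mu(A(t))$ is a difference of two slopes, so it has the form $(gh'-g'h)/(hh')$ with $|hh'|\le H^2$. The entries of $A(t)$ are multiples of $1/(qq')$, and $r$ belongs to a fixed finite set of rationals. Hence $\mu(A(t))$ is at least a positive constant times $(qq')^{-2}$. □

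We turn to the rate of convergence. The next theorem transfers the rate of an arbitrary system to an open set of games.

**Theorem 4.2.** *Let $\mathcal P$ be a system such that, for some $\alpha>0$,*
$$\inf\{|u|:\pi(u)\ge\varepsilon\}\asymp\varepsilon^\alpha\qquad(\varepsilon\to0). \tag{7}$$
*Then there is a nonempty open set of games with two followers, in each of which $(P)$ has no solution and has exactly one viscosity solution $\tilde t$. For any solutions $t_\varepsilon$ of $(P^\varepsilon)$,*
$$v^\varepsilon-v\asymp|t_\varepsilon-\tilde t|\asymp\varepsilon^\alpha\qquad(\varepsilon\to0).$$

**Proof.** Note that $\alpha\le1$, because $\pi(u)\le|u|$.

*Step 1: coordinates that do not depend on the perturbation.* Let $A$ be near $A^0$, with configuration $p$. Let $\hat p=\psi\varphi_p(p)$. Its red frame marks are nominal, and $u(\hat p)=u(p)$. By (1) and (2),
$$\Delta_\tau(\hat p)=J_\tau(A)\big(s(a')-s(a)\big),$$
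with $J_\tau$ smooth and positive. Put
$$\theta_\tau=J_\tau(A)\big(s(b)-s(a)\big),\qquad\Psi(A)=(\hat p-p^0,\theta),$$
where the red frame marks are omitted. On the space of vectors $\vartheta=(\hat p-p^0,\theta)$, let $F_1,F_2,\dots$ be the functions $\theta_\tau$ and $\Delta_\tau(\hat p)-\theta_\tau$, and let $U=\{\min_jF_j>0\}$. Then $\mu(A)>0$ exactly when $\Psi(A)\in U$, and in that case
$$\mu(A)\asymp\min_jF_j(\Psi(A)). \tag{8}$$

The $F_j$ vanish at $0$. We claim that their differentials at $0$ have no common nonzero null vector. Along a common null vector, all $\theta_\tau$ and $\Delta_\tau$ have derivative zero. By induction, (A) and (B) force every mark of index $\nu$ to have the velocity of the point $q_\nu$ constructed from the moving inputs, since the two lines through $q_\nu$ are transversal. Then (C), for the outputs $u_r$ and $u_r'$, forces the inputs to be stationary. So all velocities vanish, as claimed.

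Consequently $\sum_j|F_j(\vartheta)|\ge c|\vartheta|$ near $0$, for some $c>0$. With $G=\sum_jF_j$, we obtain
$$G(\vartheta)\ge c|\vartheta|\qquad\text{for }\vartheta\in U\text{ near }0. \tag{9}$$

*Step 2: the games.* Let $A(z)$ be obtained from $A^0$ by adding independent variables $z$ to the coordinates of all marks other than the red frame marks, and to the entry of each alarm in its row $i_3$. The map $z\mapsto\Psi(A(z))$ vanishes at $0$, and its derivative there is triangular and invertible. Let $\chi$ be the differential of $G(\Psi(A(z)))$ at $0$.

Take a small simplex $Z$ with $0$ in its interior. The actions of the leader are its vertices, so that $T'$ is identified with $Z$. The strategy $z$ induces the matrices $A(z)$ and $B^0$, and the cost matrix $L^0$ with $\chi(z)$ added to every entry.

Consider any sufficiently close game, and let $\Theta(t)$ be the value of $\Psi$ at the matrix induced by $t$. The maps $\Theta$ and $\lambda$ are $C^1$-close to their unperturbed versions. We choose first $Z$, and then the neighborhood of games, so small that the following hold:

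- Proposition 3.2 applies on all of $Z$;
- $\Theta$ is bi-Lipschitz on $Z$, and its image contains a neighborhood of $0$;
- the derivative of $\lambda-G\circ\Theta$ is as small as we wish on $Z$.

Let $\tilde t=\Theta^{-1}(0)$. By (9),
$$\lambda(t)-\lambda(\tilde t)\asymp|t-\tilde t|\qquad\text{whenever }\Theta(t)\in U. \tag{10}$$

*Step 3: the estimates.* By Proposition 3.2, $C=\lambda<2$ on $\Theta^{-1}(U)$, and $C\ge3$ elsewhere.

Let $K'$ be a large constant. For small ε, (7) gives $u$ with $\pi(u)\ge K'\varepsilon$ and $|u|=O(\varepsilon^\alpha)$. Take $\hat p$ from Proposition 2.1(ii), and put $\theta_\tau=\Delta_\tau(\hat p)/2$. By (8), the corresponding strategy $t$ satisfies
$$\mu>K_3\varepsilon,\qquad |t-\tilde t|=O(\varepsilon^\alpha).$$
Together with (10), this shows that $v=\lambda(\tilde t)$. Since $0\notin U$, this value is not attained. Proposition 3.2(ii) also gives $v^\varepsilon\le v+O(\varepsilon^\alpha)$.

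In particular, $C^\varepsilon(t_\varepsilon)<3$ for small ε. Hence $\Theta(t_\varepsilon)\in U$ and, as in (5), $\pi(u(t_\varepsilon))$ is at least a constant times ε. The map $u$ is a Lipschitz function of $\vartheta$ that vanishes at $0$. So (7) and (10) give
$$v^\varepsilon-v\ge\lambda(t_\varepsilon)-\lambda(\tilde t)\ge c'|t_\varepsilon-\tilde t|\ge c''\varepsilon^\alpha.$$
Both estimates follow. They imply $t_\varepsilon\to\tilde t$, so $\tilde t$ is the only viscosity solution. □

**Corollary 4.3.** *The conclusion of Theorem 4.2 holds for every rational $\alpha\in(0,1/3]$, and for $\alpha=1/2$ and $\alpha=1$. In particular, no positive Hölder exponent is valid for generic two-follower games of all sizes.*

**Proof.** For $\alpha=1$ and $\alpha=1/2$, take $P_1=u$ and $P_1=u^2$. Otherwise write $1/\alpha=l+2+j/q$, with integers $l\ge1$ and $0\le j<q$. Use the variables $u_0,\dots,u_q$ and the polynomials
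$$u_0^3-u_q^2,\qquad u_{i-1}u_{i+1}-u_i^2\quad(0<i<q),\qquad u_0^lu_j^2.$$
If $\pi(u)\ge\varepsilon$, then $\log u_i$ is convex in $i$. Hence
$$u_j\le u_0^{1-j/q}u_q^{j/q}\le u_0^{1+j/(2q)},$$
and so $\varepsilon\le u_0^lu_j^2\le u_0^{1/\alpha}$.

Conversely, for small $s>0$ put $u_i=2^{i(i-2q)}s^{1+i/(2q)}$. Then $|u|=s$. The polynomials are positive multiples of $s^3$, $s^{2+i/q}$ and $s^{1/\alpha}$, respectively. As $1/\alpha\ge3$, we get $\pi(u)\asymp s^{1/\alpha}$. This proves (7). □

The next result shows that special payoffs cannot produce behavior of a worse type than that of Corollaries 4.2 and 4.3.

**Proposition 4.1.** *Fix the number of followers. In every game, either $v^\varepsilon=v$ for small ε, or $v^\varepsilon-v\asymp\varepsilon^\alpha$ for a rational $\alpha>0$. If η and the entries are rational, with total binary length $\ell$, then $v^\varepsilon\le v+2^{-\ell}$ for $\varepsilon\le2^{-2^{\mathrm{poly}(\ell)}}$.*

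**Proof.** The function $\varepsilon\mapsto v^\varepsilon-v$ is semialgebraic and nonnegative, and it tends to zero by Lemma 2.1. Its Puiseux expansion gives the first assertion.

For the second, choose a rational $r\in(v,v+2^{-\ell}]$ with $O(\ell)$ bits. The set $\{\varepsilon>0:v^\varepsilon\le r\}$ is a nonempty interval with left endpoint $0$. It consists of those ε for which there exist $t$ and $\boldsymbol x'\in\mathcal N(t)$ such that
$$\eta L(t,\boldsymbol x')+(1-\eta)L(t,\boldsymbol x)\le r\quad\text{for all }\boldsymbol x\in\widetilde{\mathcal N}^\varepsilon(t).$$
This is a formula of polynomial size with two blocks of quantifiers. Quantifier elimination [2, Chapter 14] describes the set by univariate integer polynomials whose degrees and coefficient lengths are at most $2^{\mathrm{poly}(\ell)}$. A finite right endpoint is a nonzero root of one of them, and Cauchy's root bound completes the proof. □

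**Remark 4.1.** Theorems 4.1 and 4.2 extend to any $k\ge2$ by adding followers with a single action. We do not determine which exponents above $1/3$, other than $1/2$ and $1$, occur on open sets.

We conclude with the case $k=1$, which shows that the second follower cannot be dispensed with in Corollary 4.3.

**Proposition 4.2.** *In every game with one follower, $v^\varepsilon-v=O(\sqrt\varepsilon)$.*

**Proof.** For a set $J$ of actions of the follower, let $T_J$ be the convex set of strategies whose pure best responses are exactly those in $J$. On $T_J$ the function $C$ equals the Lipschitz function
$$C_J(t)=\eta\min_{j\in J}L(t,j)+(1-\eta)\max_{j\in J}L(t,j).$$
Choose $J$ and a point $t^*$ in the closure of $T_J$ with $C_J(t^*)=v$. Choose also $t^1\in T_J$.

For $0<s\le1$, the point $t=t^*+s(t^1-t^*)$ lies in $T_J$. There, each action outside $J$ has gap at least $cs$, for some $c>0$. An ε-best response puts weight at most $\varepsilon/(cs)$ on these actions. Hence $C^\varepsilon(t)\le v+O(s+\varepsilon/s)$, and we take $s=\sqrt\varepsilon$. □

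## References

[1] N. Basilico, S. Coniglio, N. Gatti and A. Marchesi, Bilevel programming methods for computing single-leader-multi-follower equilibria in normal-form and polymatrix games, EURO J. Comput. Optim. 8 (2020), 3-31.

[2] S. Basu, R. Pollack and M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd ed., Springer, Berlin, 2006.

[3] J. Bolte, Q.-T. Le, E. Pauwels and S. Vaiter, Geometric and computational hardness of bilevel programming, arXiv:2407.12372.

[4] S. Boodaghians, J. Brakensiek, S. B. Hopkins and A. Rubinstein, Smoothed complexity of 2-player Nash equilibria, Proc. FOCS, 2020.

[5] S. Coniglio, N. Gatti and A. Marchesi, Computing a pessimistic leader-follower equilibrium with multiple followers: the mixed-pure case, arXiv:1808.01438.

[6] R. S. Datta, Universality of Nash equilibria, Math. Oper. Res. 28 (2003), 424-432.

[7] J. Erickson, I. van der Hoog and T. Miltzow, Smoothing the gap between NP and ∃R, Proc. FOCS, 2020; arXiv:1912.02278.

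[8] J. Gan, M. Han, J. Wu and H. Xu, Robust Stackelberg equilibria, arXiv:2304.14990.

[9] J. C. Harsanyi, Oddness of the number of equilibrium points: a new proof, Internat. J. Game Theory 2 (1973), 235-250.

[10] M. B. Lignola and J. Morgan, Viscosity solutions for bilevel problems with Nash equilibrium constraints, Far East J. Appl. Math. 88 (2014), 15-34.

[11] J. Matoušek, Intersection graphs of segments and ∃R, arXiv:1406.2636.

[12] N. E. Mnëv, The universality theorems on the classification problem of configuration varieties and convex polytopes varieties, Lecture Notes in Math. 1346, Springer, 1988, pp. 527-543.

[13] J. Morgan and R. Raucci, New convergence results for Nash equilibria, J. Convex Anal. 6 (1999), 377-385.

[14] J. Richter-Gebert, Realization Spaces of Polytopes, Lecture Notes in Math. 1643, Springer, 1996.

[15] P. W. Shor, Stretchability of pseudolines is NP-hard, Applied Geometry and Discrete Mathematics, DIMACS Ser. 4, Amer. Math. Soc., 1991, pp. 531-554.

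[16] B. von Stengel and S. Zamir, Leadership games with convex strategy sets, Games Econom. Behav. 69 (2010), 446-457.
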